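# Relative Regret Portfolio Choice with Learning: The Nonconcave Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lim, Shanthikumar, and Vahn (2012) showed that a single-period relative regret problem, with Gaussian returns and a compact uncertainty set, is equivalent to a Bayesian problem with an endogenous prior. Their theorem requires the exponent $\gamma$ of the power comparison function to be negative. We treat the range $0<\gamma<1$, where the objective is not concave, with both mean and covariance unknown. The answer depends on the number $T$ of observed returns. There is no duality gap if $T\ge1$, and an optimal portfolio exists and is Bayesian if $T\ge3$. If $T\ge1$ and the uncertainty set is finite, the posterior determines an almost surely unique optimal portfolio. Apart from a trivial choice of exponents, both thresholds are sharp. There can be a gap when $T=0$, and when $T=1$ or $2$ there are compact uncertainty sets, in markets with $4T+16$ assets, for which no optimal portfolio exists.

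*Key words:* parameter uncertainty; relative regret; learning; portfolio selection; nonconvex duality; purification

## 1. Introduction

Suppose that an investor sees $T$ independent Gaussian return vectors and then chooses a portfolio. She knows only that the mean and covariance lie in a compact set. Her wealth is divided by that of a benchmark investor who knows the parameters, and she maximizes the worst-case expectation of a power function $z^\gamma/\gamma$ of this ratio. We ask when she can do so by choosing a prior and acting as a Bayesian.

Lim, Shanthikumar, and Vahn (2012), henceforth LSV, formulate this problem for $\gamma<1$ and solve it for $\gamma<0$. Their Proposition 1 states that the dual problem has a solution, that there is no duality gap, and that the optimal portfolio is Bayesian for the dual solution. The proof depends on concavity, which fails for $0<\gamma<1$. The same difficulty arises for the classical ratio of expected power utilities when relative risk aversion is below one.

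In this paper we determine when the theorem survives. Let $\eta<1$ be the benchmark investor's utility exponent, and set aside the trivial case $\gamma+\eta=1$. For every such $\eta$ and every $0<\gamma<1$, we prove the following.

- The conclusions of LSV hold for all markets and all compact uncertainty sets **if and only if $T\ge3$**.
- They hold for all markets and all finite uncertainty sets **if and only if $T\ge1$**. The optimal portfolio is then almost surely unique and is determined by the posterior.

Minimax theorems for randomized rules go back to Wald (1950), and a convex loss makes randomization unnecessary; see Che et al. (2026) for a recent use of this in regret-based learning. Without convexity, Dvoretzky et al. (1951) remove randomization for finitely many atomless models, and show by example that this can fail for infinitely many. Jaśkiewicz and Nowak (2017) remove it in a robust problem whose data contain atomless noise beyond a sufficient statistic. Our duality and existence proofs apply these known ideas. The new work lies in the uniqueness theorem and in showing that three observations are needed.

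Uniqueness is a question about ties between the highest modes of a Gaussian mixture whose weights depend on the data. Cox (2020) gives a general derivative condition that excludes such ties. We instead use the transcendence theorem of Ax (1971). Wang (2026), Améndola and Rodriguez (2026), and Okuno (2026) used transcendence theory to show that a fixed finite Gaussian mixture has finitely many critical points. Our argument is related to theirs, but it compares the heights of different critical points as the data vary. The nonexistence proof uses group averaging and two boundedly complete Gaussian families. Bounded completeness under moment constraints was studied for nonparametric families by Hoeffding (1977).

Section 2 describes the model. Section 3 establishes duality, existence, and uniqueness, and §4 shows that the assumptions are sharp. Two completeness lemmas are proved in the appendix.

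## 2. Model

### 2.1. Market and Investor

There are $n$ risky assets. A model is a pair $H=(Q,b)$, where $Q\succ0$ is the covariance matrix and $b$ is the vector of excess drifts. We absorb the period length into $(Q,b)$. Excess log returns $X_1,\dots,X_T$ are then i.i.d. $N(b-\frac12\operatorname{diag}Q,\,Q)$, with joint density $p_H(x)$. The uncertainty set $\mathcal H$ is a nonempty compact set of models. A *rule* is a Borel map from the data $x$ to $\mathbb R^n$.

### 2.2. Relative Regret

Let $\gamma<1$, $\gamma\neq0$, and $\eta<1$. By Equation (22) of LSV, a position $\pi$ earns a positive multiple of

$$\operatorname{sgn}(\gamma)\exp\Big\{\gamma\Big[\frac{1-\eta-\gamma}{1-\eta}b'\pi-\frac{1-\gamma}{2}\pi'Q\pi-\frac{1-2\eta-\gamma}{2(1-\eta)^2}b'Q^{-1}b\Big]\Big\}.$$

If $\gamma+\eta=1$, then $\pi=0$ is best under every model and the problem is trivial. **We assume throughout that $\gamma+\eta\ne1$.** Substituting $\pi=\frac{1-\eta-\gamma}{(1-\gamma)(1-\eta)}a$, the payoff becomes

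$$u(a,H)=\operatorname{sgn}(\gamma)\exp\Big\{A\big(b'a-\tfrac12a'Qa\big)+\tfrac\kappa2\, b'Q^{-1}b\Big\},\tag{1}$$

where

$$A=\frac{\gamma(1-\eta-\gamma)^2}{(1-\gamma)(1-\eta)^2},\qquad B=\frac{\gamma\eta^2}{(1-\gamma)(1-\eta)^2},\qquad \kappa=B-A.$$

For $\gamma>0$, our proofs use only $A>0$ and $B\ge0$. They therefore also cover the classical relative regret objective, Equation (15) of LSV, for $0<\eta<1$. That objective has the form (1) with a positive sign, $A=\eta/(1-\eta)$, and $B=0$.

The relative regret problem is

$$\nu^*=\sup_f\inf_{H\in\mathcal H}J(f,H),\qquad J(f,H)=\int u(f(x),H)\,p_H(x)\,dx.\tag{2}$$

A rule is *optimal* if it attains the supremum.

### 2.3. Bayesian Problem

For a prior $\mu$ on $\mathcal H$, define

$$F_\mu(x,a)=\int u(a,H)p_H(x)\,\mu(dH),\qquad \mathcal A_\mu(x)=\arg\max_aF_\mu(x,a).$$

Thus $\mathcal A_\mu(x)$ is the set of positions that maximize the posterior expected payoff. The dual problem is to minimize

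$$\psi(\mu)=\int\max_aF_\mu(x,a)\,dx$$

over priors.

For any finite nonzero measure $\lambda$ on $\mathcal H$, the function $a\mapsto\int u(a,H)\lambda(dH)$ tends to its infimum as $|a|\to\infty$, so it has a maximizer. Every stationary point satisfies

$$a=\Big[\int Q\,|u(a,H)|\,\lambda(dH)\Big]^{-1}\int b\,|u(a,H)|\,\lambda(dH).\tag{3}$$

Hence all maximizers lie in a closed ball $K$ that depends only on $\mathcal H$. The set of maximizers is upper hemicontinuous in $\lambda$ under weak convergence.

## 3. Optimal Portfolio and Learning Model

### 3.1. Duality and Existence

We first allow randomization. Let $\mathcal D$ be the set of Markov kernels $\rho(da\mid x)$ with values in $K$, and extend $J$ to $\mathcal D$ by integration. The set $\mathcal D$ is convex and weak* compact in the dual of $L^1(\mathbb R^{nT};C(K))$. The function $J(\rho,H)$ is continuous and affine in $\rho$. It is continuous in $H$, uniformly in $\rho$.

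By measurable selection, $\psi(\mu)=\max_{\rho}\int J(\rho,H)\mu(dH)$. The minimax theorem for separately continuous biaffine functions on compact convex sets (Sion 1958) now gives $\rho^*$ and $\mu^*$ with

$$\min_HJ(\rho^*,H)=\psi(\mu^*)=\min_\mu\psi(\mu)\ge\nu^*.\tag{4}$$

Fix any dual solution $\mu^*$. If a rule, randomized or not, earns at least $\psi(\mu^*)$ under every model, then integration against $\mu^*$ shows that

$$\text{its position lies in }\mathcal A_{\mu^*}(x)\text{ almost surely, for almost every }x.\tag{5}$$

**One observation closes the gap.** Let $T\ge1$ and $\varepsilon>0$. Rounding positions to a fine finite grid $\{a_j\}\subset K$ changes every payoff of $\rho^*$ by less than $\varepsilon$. Let $g_j(x)$ be the probability of choosing $a_j$.

Take a finite $\mathcal H'\subset\mathcal H$ such that each $H$ has some $H'\in\mathcal H'$ with $\sup_\rho|J(\rho,H)-J(\rho,H')|<\varepsilon$. The data laws are atomless, so the theorem of Dvoretzky et al. (1951) gives a measurable partition $\{E_j\}$ with

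$$\int_{E_j}p_H\,dx=\int g_j\,p_H\,dx\qquad\text{for all }j\text{ and all }H\in\mathcal H'.$$

The rule equal to $a_j$ on $E_j$ earns at least $\psi(\mu^*)-2\varepsilon$ throughout $\mathcal H$. Hence $\nu^*=\psi(\mu^*)$.

**Three observations give attainment.** Let $T\ge3$, and form the complex vector

$$D=\frac{X_1-X_2}{\sqrt2}+i\,\frac{X_1+X_2-2X_3}{\sqrt6}.$$

Its real and imaginary parts are i.i.d. $N(0,Q)$, independent of $(X_1+X_2+X_3,X_4,\dots,X_T)$. Its law is invariant under multiplication by unit complex numbers. Under every model, the argument $\varphi$ of its first coordinate is therefore uniform and independent of

$$S=(e^{-i\varphi}D,\ X_1+X_2+X_3,\ X_4,\dots,X_T).$$

The data can be recovered as a function $X(S,\varphi)$ that does not depend on the model.

Use the odd and even binary digits of $\varphi/2\pi$ to produce independent uniform angles $\varphi_1,\varphi_2$. Then $X(S,\varphi_1)$ has the same law as the data and is independent of $\varphi_2$. Represent $\rho^*(\cdot\mid x)$ as the law of a Borel function $k(x,\varphi_2)$. The nonrandomized rule $k(X(S,\varphi_1),\varphi_2)$ gives the same distribution of positions as $\rho^*$ under every model, so it is optimal. We have proved the following.

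**Proposition 1.** *Suppose that $\mathcal H$ is compact, $\gamma<1$, $\gamma\ne0$, and $\eta<1$. The dual problem has a solution, and the following hold for every solution $\mu^*$.*

*(i) If $T\ge1$, then $\nu^*=\psi(\mu^*)$, and every optimal rule satisfies $f(x)\in\mathcal A_{\mu^*}(x)$ almost everywhere.*

*(ii) If $T\ge3$, an optimal rule exists.*

### 3.2. Uniqueness of the Bayesian Portfolio

Proposition 1 does not say how to choose among tied positions. If $\gamma<0$, then $F_\mu(x,\cdot)$ is strictly concave and there are no ties. We now show that for $\gamma>0$ and $T\ge1$, ties have probability zero under every finitely supported prior. We use the following result.

**Ax's theorem** (Ax 1971). *Let $\zeta_1,\dots,\zeta_r$, $r\ge1$, be holomorphic on a disc, and suppose that no nontrivial rational linear combination of them is constant. Then $\mathbb C(\zeta_1,\dots,\zeta_r,e^{\zeta_1},\dots,e^{\zeta_r})$ has transcendence degree at least $r+1$ over $\mathbb C$.*

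Let $\mu$ put masses $\mu_i>0$ on finitely many distinct models $H_i=(Q_i,b_i)$. Then

$$F_\mu(x,a)=\sum_ie^{\ell_i(x)+q_i(a)},\qquad \ell_i=\ln(\mu_ip_{H_i}),\quad q_i=\ln u(\cdot,H_i).$$

The $\ell_i$ and $q_i$ are polynomials. Because $T\ge1$, the difference $\ell_i-\ell_j$ is nonconstant for $i\ne j$.

**An arc of ties.** Suppose that the $F_\sigma$ set $\{x:\mathcal A_\mu(x)\text{ is not a singleton}\}$ has positive measure. Choose a direction at which the leading homogeneous part of every $\ell_i-\ell_j$, $i\ne j$, is nonzero. By Fubini's theorem, some line $x(t)$ in this direction contains uncountably many tie points. Each $\ell_i-\ell_j$ restricts to a nonconstant polynomial in $t$ on this line.

Consider the triples $(t,a,\tilde a)$ for which $a\neq\tilde a$ are stationary points of $F_\mu(x(t),\cdot)$ with equal values. They form a semianalytic set, which is a countable union of connected analytic submanifolds (Bierstone and Milman 1988). The coordinate $t$ must be nonconstant on one of these. Hence the set contains an analytic arc $(t,a(t),\tilde a(t))$. Put

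$$z_i=\ell_i(x(t))+q_i(a(t)),\qquad \tilde z_i=\ell_i(x(t))+q_i(\tilde a(t)),$$

and extend these functions to a small complex disc. They satisfy

$$\sum_ie^{z_i}=\sum_ie^{\tilde z_i}.\tag{6}$$

**Algebraic independence.** Modulo constants, the $z_i$ and $\tilde z_i$ generate a free abelian group of finite rank $r$. Choose a basis $\zeta_1,\dots,\zeta_r$ consisting of integer combinations of them, and let $\mathbb L=\mathbb C(e^{\zeta_1},\dots,e^{\zeta_r})$. Each $e^{z_i}$ and $e^{\tilde z_i}$ is a nonzero constant times a Laurent monomial in the $e^{\zeta_j}$.

By (3),

$$a=\Big(\sum_ie^{z_i}Q_i\Big)^{-1}\sum_ie^{z_i}b_i,\tag{7}$$

and likewise for $\tilde a$. Thus $a$ and $\tilde a$ have entries in $\mathbb L$, and every $\zeta_j$ belongs to $\mathbb L[t]$. Ax's theorem then implies that $t,e^{\zeta_1},\dots,e^{\zeta_r}$ are algebraically independent. This conclusion is also true when $r=0$.

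For $i\ne j$, both $z_i-z_j$ and $z_i-\tilde z_j$ are polynomials in $t$ over $\mathbb L$ of positive degree. Since $t$ is transcendental over $\mathbb L$, neither is constant. The monomial of $e^{z_i}$ therefore occurs in no other term of (6), except possibly $e^{\tilde z_i}$.

Distinct monomials are linearly independent, so $e^{z_i}=e^{\tilde z_i}$ for every $i$. Now (7) gives $a=\tilde a$, a contradiction.

When $\mathcal A_{\mu^*}$ is almost everywhere a singleton, (5) forces $\rho^*$ and every optimal rule to equal its one element. This gives our second result.

**Proposition 2.** *Suppose that $0<\gamma<1$, $\eta<1$, and $T\ge1$. For every finitely supported prior $\mu$, the set $\mathcal A_\mu(x)$ is a singleton for almost every $x$. If the dual problem has a finitely supported solution $\mu^*$, in particular if $\mathcal H$ is finite, then*

$$f^*(x)=\arg\max_a\ \mathbb E_{\mu^*}[u(a,H)\mid X=x]$$

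*is optimal, and is the only optimal rule up to null sets. For $\gamma<0$, the same conclusions hold for every $T\ge0$ without the finite-support assumptions.*

## 4. Example

In this section $0<\gamma<1$, so $A>0$ and $B\ge0$.

The case $T=0$ is simple. Take one asset with $Q=1$ and $b=\pm L$. Then $\nu^*=e^{(B-A)L^2/2}$. Every prior gives one model mass at least $1/2$, so $\psi\ge\frac12e^{BL^2/2}$. There is a gap whenever $AL^2>2\ln2$.

For $T\ge1$, we first construct a prior whose posterior has circles of tied positions. We then add models that force every optimal rule to spread its position around these circles.

### 4.1. Market

Let $k=T+2$. There are $k+1$ baskets of four assets, indexed by $i=0,\dots,k$, and four further assets with return vector $Z$. Thus $n=4T+16$.

Let $M$ be a $4\times4$ Hadamard matrix whose first column is $\mathbf 1$. Write the returns in basket $i$ as

$$M\,(Y_i-2,\ W_{i1},\ W_{i2},\ W_{i3})'.$$

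In all our models the blocks $Y$, $W$, and $Z$ are independent. Write $N(m,\Sigma)$ for the law of $Y$. The average of the four entries of $b$ in basket $i$ is

$$\beta_i=m_i-2+\tfrac12\Big(\Sigma_{ii}+\sum_{l=1}^3\operatorname{Var}W_{il}\Big).\tag{8}$$

The variances of $W$ therefore allow us to move $\beta$ without changing the law of $Y$.

We describe a position by its loadings $(\alpha,\chi,a_Z)$ on $(Y,W,Z)$, and write $\alpha=(\alpha_0,h)\in\mathbb R\times\mathbb R^k$. If $\chi=0$, the position holds $\alpha_i/4$ in each asset of basket $i$.

Let $a_*=(1,0,0,0)'$ if $\kappa\ne0$, and $a_*=\mathbf 1/4$ if $\kappa=0$. For a four-asset model $H_Z$, put $w(H_Z)=u(a_*,H_Z)$. Let $s^2$ denote $b'Q^{-1}b$ computed for the basket assets alone.

Consider a rule that takes $\chi=0$ and $a_Z=a_*$, and draws $\alpha$ from a kernel $\rho(\cdot\mid y)$ given the observations $y$ of $Y$. By (1), it earns

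$$J(\rho,H)=R(\rho,\vartheta)\,e^{\kappa s^2/2}\,w(H_Z),\tag{9}$$

where $\vartheta=(m,\Sigma,\beta)$ and

$$R(\rho,\vartheta)=\mathbb E_{m,\Sigma}\int e^{A(\beta'\alpha-\alpha'\Sigma\alpha/2)}\rho(d\alpha\mid y).$$

### 4.2. A Prior with Ties

Fix $L$ with $AL^2>32\ln3$. For a unit vector $v\in\mathbb R^k$, define the model $H_v$ by

$$m=(L,0),\qquad\Sigma=\Sigma_v=\begin{pmatrix}1&v'/2\\v/2&I\end{pmatrix},\qquad W\sim N(0,I),\qquad H_Z=(I,a_*).$$

Each basket asset has variance $4$, so $b'a=L\alpha_0+a_*'a_Z$. Up to a positive constant independent of $a$ and $v$, the payoff is

$$\exp\Big\{A\Big(L\alpha_0-\tfrac12\alpha_0^2-\tfrac12|h|^2-\tfrac12\alpha_0v'h-\tfrac12|\chi|^2-\tfrac12|a_Z-a_*|^2\Big)\Big\}.\tag{10}$$

Let $\mu^\circ$ be the uniform prior on $v$, and put $\nu=\psi(\mu^\circ)$. The posterior depends only on $y$. Its maximizers have $\chi=0$, $a_Z=a_*$, and $\alpha$ in a uniformly bounded compact set $\mathcal A(y)$.

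The group $O(k)$ acts on the last $k$ coordinates of $Y$, $\alpha$, $m$, and $\beta$, and on $\Sigma$ by conjugation. We have $\mathcal A(gy)=g\mathcal A(y)$. Permuting the dates leaves $\mathcal A(y)$ unchanged.

Let $e_1,\dots,e_k$ be the coordinate vectors of $\mathbb R^k$. At the data $y_t=(L,\tau e_t)$, the posterior density of $v$ is proportional to $\exp(-\tau^2\sum_{t\le T}v_t^2/6)$. As $\tau\to\infty$, the posterior converges to the uniform law on the unit circle orthogonal to $e_1,\dots,e_T$.

Average (10) over this circle, with $\chi=0$ and $a_Z=a_*$. If $h\in\operatorname{span}(e_1,\dots,e_T)$, the average is at most $e^{AL^2/2}$. If instead $\alpha_0=L$ and $h=-Lv_0/4$ for a point $v_0$ of the circle, the arc $v'v_0\ge1/2$ alone contributes at least

$$\tfrac13e^{AL^2/2+AL^2/32}>e^{AL^2/2}.$$

Now apply upper hemicontinuity, first as $\tau\to\infty$ and then around the data point for one large $\tau$. We obtain a nonempty open set $E$ of data $y$ on which every $\alpha\in\mathcal A(y)$ has $h$ outside the span of the $\mathbb R^k$ components of $y_1,\dots,y_T$. Consequently,

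$$\text{for }y\in E,\text{ every point of }\mathcal A(y)\text{ has an infinite orbit under the stabilizer of }y.\tag{11}$$

### 4.3. A Randomized Rule

Let $\vartheta_0=(0,\sigma^2I,0)$, with $\sigma=1$ if $B>0$. If $B=0$, then $u\le1$, with equality only at $a=Q^{-1}b$. This point is a one-to-one function of $v$, so $\nu<1$. In this case choose $\sigma\in(0,1]$ so small that $e^{-A\sigma^2|\alpha|^2/2}>\nu$ on all the sets $\mathcal A(y)$.

Let $\mathcal D_0$ be the set of kernels $\rho(\cdot\mid y)$ concentrated on $\mathcal A(y)$ for almost every $y$. It is nonempty, convex, and compact, being the set of maximizers of the Bayesian objective.

Since positions are bounded, $R(\rho,\cdot)$ is real analytic on $\{\Sigma\succ0\}$, with local derivative bounds that are uniform in $\rho\in\mathcal D_0$. Expand

$$R(\rho,\vartheta_0+\zeta)=\sum_{j\ge0}R_j(\rho,\zeta),$$

where $R_j$ is a homogeneous polynomial of degree $j$ in $\zeta$. Let $I_j(\rho)$ be the average of $R_j(\rho,\zeta)$ over the unit sphere, using the Frobenius norm for the matrix component. Each $I_j$ is continuous and affine. It is also invariant under $O(k)$ and under permutations of dates.

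Define $\mathcal D_{j+1}=\arg\max_{\mathcal D_j}I_j$. These nested compact sets have a common element. Averaging it over $O(k)$ and over permutations of dates gives a common element $\phi$ that is equivariant and symmetric in the dates. It has three properties.

**(a)** If $\rho\in\mathcal D_0$ and $I_i(\rho)=I_i(\phi)$ for all $i<j$, then $I_j(\rho)\le I_j(\phi)$.

**(b)** $J(\phi,H_v)=\nu$ for every $v$. Indeed, this payoff is independent of $v$ and has average $\nu$.

**(c)** $\phi(\cdot\mid y)$ has no atoms for almost every $y\in E$. This follows from (11), because $\phi(\cdot\mid y)$ is invariant under the stabilizer of $y$.

### 4.4. The Uncertainty Set

Call a function of the data *symmetric* if it is unchanged when the dates are permuted within any one independent block. Call a family of laws *complete* if every bounded symmetric Borel function with mean zero under all its members vanishes almost everywhere.

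Completeness can be checked block by block. Suppose that one block ranges over a complete family and, for each of its laws, a second independent block ranges over a complete family. Then the joint family is complete. This follows from Fubini's theorem, applied to a countable subfamily for the first block that is dense in total variation.

**Lemma 1.** *Let $T\in\{1,2\}$. Let $P_1,\dots,P_r$, $r\ge0$, be disjoint sets of coordinates, each of size at least three, and let all $\lambda_p$ be nonzero. Every nonempty relatively open subset of*

$$\Big\{N(m,C):\ C\succ0,\ \sum_{p\in P_j}\lambda_pC_{pp}=c_j,\ j=1,\dots,r\Big\}$$

*is complete.*

**Lemma 2.** *Let $c_0>0$, with $c_0<1$ if $B=0$. There is a relatively compact manifold $\mathcal O_Z$ of four-asset models on which $w$ has no critical point and takes the value $c_0$. If $T\in\{1,2\}$, every nonempty level set of $w$ in $\mathcal O_Z$ is complete. When $\kappa=0$, the vector $Z$ is split into two independent blocks for this purpose.*

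Apply Lemma 2 with $c_0=\nu/R(\phi,\vartheta_0)$, which is admissible by the choice of $\sigma$. Let $\mathcal O_Y$ be a relatively compact open neighborhood of $N(0,\sigma^2I)$ among nondegenerate Gaussian laws.

When $Y\sim N(0,\sigma^2I)$ and $W\sim N(0,\frac{4-\sigma^2}3I)$, we have $\beta=0$ and $s=0$. Choose a relatively compact open neighborhood $\mathcal O_W$ of this law of $W$ so small that

$$c_0e^{-\kappa s^2/2}\in w(\mathcal O_Z)$$

whenever $Y\sim N(0,\sigma^2I)$ and the law of $W$ is in $\mathcal O_W$. Define the compact set

$$\mathcal H=\{H_v:|v|=1\}\ \cup\ \overline{\{H\in\mathcal O_Y\times\mathcal O_W\times\mathcal O_Z:\ J(\phi,H)=\nu\}}.$$

The rule $\phi$ earns $\nu$ throughout $\mathcal H$, so $\psi\ge\nu$ for every prior. Hence $\mu^\circ$ solves the dual problem, and $\nu^*=\nu$ by Proposition 1.

Let $\Omega$ consist of the laws $\omega\in\mathcal O_W\times\mathcal O_Z$ that, together with $Y\sim N(0,\sigma^2I)$, give $\beta=0$ and $J(\phi,H)=\nu$. By (8) and (9), these conditions are

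$$\sum_l\operatorname{Var}W_{il}=4-\sigma^2\quad(i=0,\dots,k),\qquad w(H_Z)=c_0e^{-\kappa s^2/2}.$$

The family $\Omega$ is nonempty. For $T\le2$ it is complete, by Lemmas 1 and 2.

We also need to perturb its members. Given $\omega\in\Omega$ and $\vartheta=(m,\Sigma,\beta)$ near $\vartheta_0$, adjust the variances of the $W_{i1}$ so that (8) holds. Then adjust $H_Z$ so that (9) equals $\nu$ for $\phi$. This is possible because $w$ has no critical point. We obtain laws $\omega_\vartheta$ for which

$$(N(m,\Sigma),\omega_\vartheta)\in\mathcal H\text{ has drift }\beta,\qquad\omega_\vartheta\to\omega\text{ as }\vartheta\to\vartheta_0.\tag{12}$$

### 4.5. Nonexistence of an Optimal Portfolio

Let $T\in\{1,2\}$, and suppose that $f$ is optimal. By (5), it takes $\chi=0$, $a_Z=a_*$, and $\alpha\in\mathcal A(y)$ almost everywhere.

Write $\xi$ for the observations of $(W,Z)$. Average the point mass at the $\alpha$ component of $f(y,\xi)$ over the finitely many blockwise permutations of dates, and call the result $\rho_\xi(\cdot\mid y)$. This averaging changes no payoff. Moreover, $\rho_\xi\in\mathcal D_0$ for almost every $\xi$. Optimality, (9), and (12) give

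$$\mathbb E_{\omega_\vartheta}R(\rho_\xi,\vartheta)\ge R(\phi,\vartheta).\tag{13}$$

We claim that for every $j$,

$$R_j(\rho_\xi,\cdot)=R_j(\phi,\cdot)\quad\text{for almost every }\xi.\tag{14}$$

Assume this for all smaller orders. Set $\vartheta=\vartheta_0+\varepsilon\zeta$ in (13), subtract the right side, divide by $\varepsilon^j$, and let $\varepsilon\downarrow0$. The Taylor remainder is uniform in $\xi$, and the laws of $\xi$ converge in total variation. Hence

$$\mathbb E_\omega\big[R_j(\rho_\xi,\zeta)-R_j(\phi,\zeta)\big]\ge0\qquad\text{for all }\zeta\text{ and all }\omega\in\Omega.$$

By (a) and the induction hypothesis, the average of the left side over the unit sphere is nonpositive. The left side is a homogeneous polynomial in $\zeta$, so it vanishes identically. Completeness of $\Omega$, applied to each coefficient, proves (14).

By analyticity, $R(\rho_\xi,\cdot)=R(\phi,\cdot)$ for almost every $\xi$. Fix $(m,\Sigma)$ and vary $\beta$. Uniqueness of Laplace transforms shows that

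$$\rho_\xi\text{ and }\phi\text{ induce the same law of }\alpha\text{ under every }N(m,\Sigma).\tag{15}$$

Apply Lemma 1 with $r=0$ to a countable determining class of sets of positions. It gives $\rho_\xi(\cdot\mid y)=\phi(\cdot\mid y)$ for almost every $(y,\xi)$. But $\rho_\xi(\cdot\mid y)$ has finite support, which contradicts (c). No optimal rule exists.

The argument also has a consequence for $T\ge3$. Suppose that an optimal rule is a function of the posterior under $\mu^\circ$. It is then a function of $S_Y=(\sum_ty_t,\sum_ty_ty_t')$. Thus $\rho_\xi$ does not depend on $\xi$, and the induction proves (15) without completeness of $\Omega$.

The statistic $S_Y$ is sufficient and complete, in the usual sense, for the full Gaussian family. Hence $\mathbb E[\phi(\cdot\mid y)\mid S_Y]$ is a point mass. This forces $\phi(\cdot\mid y)$ to be a point mass almost everywhere, again contradicting (c). We summarize.

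**Proposition 3.** *Suppose that $0<\gamma<1$, $\eta<1$, and $\gamma+\eta\ne1$.*

*(i) For $T=0$, there is a two-model uncertainty set with a duality gap.*

*(ii) For $T\in\{1,2\}$ and $n=4T+16$, there is a compact uncertainty set for which (2) has no optimal rule.*

*(iii) For $T\ge3$ and $n=4T+16$, there are a compact uncertainty set and a dual solution for which optimal rules exist, but none is a function of the posterior.*

## 5. Conclusion

Propositions 1–3 classify the power comparison functions in the model of LSV. The equivalence with a Bayesian problem, including existence of an optimal portfolio, holds for every $n$ and every compact uncertainty set exactly when

$$\gamma<0,\qquad\text{or}\qquad\gamma+\eta=1,\qquad\text{or}\qquad T\ge3.$$

For finite uncertainty sets, $T\ge3$ is replaced by $T\ge1$, and the posterior then determines the portfolio almost surely. For infinite sets, the investor may have to break ties using features of the data that the posterior ignores. Three observations always supply enough such features, while two may not.

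We have not determined the smallest number of assets for which existence can fail, nor have we addressed computation of the prior.

## Appendix. Proofs of Lemmas 1 and 2

### Proof of Lemma 1

Let $g$ be bounded and symmetric, with mean zero throughout the family. For fixed $C$, the mean ranges over an open set. If $T=1$, uniqueness of Laplace transforms gives $g=0$.

If $T=2$, write $g$ as a function of $X_1+X_2$ and $D=(X_1-X_2)/\sqrt2$. It is even in $D$. Apply the same Laplace argument for a countable dense set of matrices $C$, and use continuity. For almost every value of $X_1+X_2$, the resulting function of $D$ has mean zero under $N(0,C)$ for all $C$ in a relatively open part of the constraint set. It suffices to show that such a bounded even function $g(D)$ vanishes.

Let $\mathcal E$ be the space of quadratic forms $z'Gz$, where $G$ is symmetric and $\sum_{p\in P_j}\lambda_pG_{pp}=0$ for each $j$. Let $\mathcal E^j$ be the span of products of $j$ such forms, and let $\mathcal P_j$ be the space of homogeneous polynomials of degree $j$. We show that

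$$\mathcal E^j=\mathcal P_{2j}\qquad(j\ge2).\tag{16}$$

The space $\mathcal E$ contains $z_pz_q$ whenever $p\ne q$. Hence $\mathcal E^2$ contains every quartic monomial whose exponents are at most two.

If $p$ is in no $P_j$, then $z_p^2\in\mathcal E$, which gives $z_p^4$ and $z_p^3z_l$. Otherwise, $z_p^2-(\lambda_p/\lambda_q)z_q^2\in\mathcal E$ for every other $q$ in the same set. Multiplying by $z_pz_l$, with $q\ne l$, gives $z_p^3z_l$ modulo monomials already obtained. Multiplying two such forms with different choices of $q$ gives $z_p^4$ in the same way. These choices are possible because each set has at least three elements.

Thus $\mathcal E^2=\mathcal P_4$. Inductively,

$$\mathcal E^{j+1}=\mathcal E\,\mathcal P_2\,\mathcal P_{2j-2}\supseteq\mathcal P_4\,\mathcal P_{2j-2}=\mathcal P_{2j+2},$$

which proves (16).

The derivative of the centered Gaussian density $p_C$ in the direction $G$ is $\frac12(\nabla'G\nabla)p_C$. Differentiating $\int gp_C=0$ repeatedly within the constraint set, and using (16), gives

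$$\int g\,q(\nabla)p_C=0$$

for every homogeneous $q$ of even degree other than two. The same holds in odd degrees because $g$ is even.

The functions $q(\nabla)p_C/p_C$, $q\in\mathcal P_j$, are the Hermite polynomials of order $j$ for $N(0,C)$. Therefore $g$ equals almost everywhere a quadratic polynomial with mean zero. Since $g$ is bounded, it is zero. ∎

### Proof of Lemma 2

**Case $\kappa=0$.** Write $Z=M(Y_*,W_*')'$, with $Y_*\in\mathbb R$ and $W_*\in\mathbb R^3$ independent. Then

$$\ln w=A\big(\mathbb EY_*+\tfrac12\operatorname{tr}\operatorname{Cov}W_*\big).$$

Let $\mathcal O_Z$ be a small open set of such models around one with $w=c_0$. On a nonempty level set, the law of $Y_*$ ranges over an open set. For each such law, the law of $W_*$ ranges over a relatively open set with fixed trace. Apply Lemma 1 to both blocks.

**Case $\kappa\neq0$.** Put $\tilde b=b+(A/\kappa)Qa_*$. Completing the square shows that $w=c$ is equivalent to

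$$\tilde b'Q^{-1}\tilde b=r_c(Q_{11}),\qquad r_c(q)=\frac{2\kappa\ln c+ABq}{\kappa^2}.\tag{17}$$

Call $c>0$ admissible if $B>0$ or $c<1$. For admissible $c$, we have $r_c(q)>0$ for all large $q$. The set $\mathcal M_c=\{w=c,\ \tilde b\ne0\}$ is then a connected analytic manifold. Indeed, it is the product of a three-dimensional sphere and the convex open set $\{Q\succ0:r_c(Q_{11})>0\}$.

Let $\mathcal O_Z$ be a small ball around a point of $\mathcal M_{c_0}$, on which $\tilde b\ne0$. There $\nabla_b\ln w=\kappa Q^{-1}\tilde b\ne0$, and all levels attained are admissible.

Let $g$ be bounded and symmetric, with mean zero on a nonempty level set $\mathcal O_Z\cap\mathcal M_c$. By analyticity, it has mean zero on all of $\mathcal M_c$. We will deduce that $g$ vanishes on a family of hyperplanes.

Fix $t\in\mathbb R$ and $\theta\in\mathbb R^3$ such that

$$0<\theta_1<1,\qquad\theta_2<0,\qquad\Lambda=\operatorname{Diag}(\theta)-\theta\theta'\text{ is nonsingular}.$$

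The last condition excludes only a null set. Consider the pairs $(m,C)$, with $C\succ0$, that satisfy

$$\operatorname{tr}(\Lambda C)=2t,\qquad\hat b'C^{-1}\hat b<r_c(C_{11}),\tag{18}$$

where $\hat b=m+\frac12\operatorname{diag}C+(A/\kappa)C(1,0,0)'$.

Such pairs exist. Since $\Lambda_{11}>0>\Lambda_{22}$, the equality has diagonal solutions with $C_{11}$ arbitrarily large, and we can then choose $m$ to make $\hat b=0$. After diagonalizing $\Lambda$, Lemma 1 shows that the laws $N(m,C)$ satisfying (18) form a complete family.

For such a pair and $\varepsilon>0$, define the model $Z=(V,Z_4)$ by

$$V\sim N(m,C),\qquad Z_4=\theta'V+t+\varepsilon(d+U),$$

where $U$ is an independent standard normal variable. The portfolio $p=(-\theta,1)$ has variance $\varepsilon^2$ and is uncorrelated with $V$. By (18),

$$p'\tilde b=t+\varepsilon d+\tfrac12\big(\varepsilon^2-\operatorname{tr}(\Lambda C)\big)=\varepsilon(d+\varepsilon/2).$$

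It follows that $\tilde b'Q^{-1}\tilde b=\hat b'C^{-1}\hat b+(d+\varepsilon/2)^2$. By (17) and (18), we can choose $d$, bounded as $\varepsilon\downarrow0$, so that the model lies in $\mathcal M_c$. Thus $g$ has mean zero under it.

Write $g=g(\mathbf v,\mathbf z)$, where $\mathbf v=(v_1,\dots,v_T)$ collects the observations of $V$, and $\mathbf z\in\mathbb R^T$ those of $Z_4$. For almost every $\mathbf v$, the linear map

$$(\theta,t)\mapsto\mathbf z_{\theta,t}=(\theta'v_j+t)_{j\le T}$$

is onto $\mathbb R^T$. By the Lebesgue differentiation theorem and Fubini's theorem, the following holds for almost every $(\theta,t)$: the point $\mathbf z_{\theta,t}$ is a Lebesgue point of $g(\mathbf v,\cdot)$ for almost every $\mathbf v$.

Fix such a pair $(\theta,t)$. Given $\mathbf v$, the vector $\mathbf z$ is Gaussian with covariance $\varepsilon^2I$ and mean within $O(\varepsilon)$ of $\mathbf z_{\theta,t}$. Letting $\varepsilon\downarrow0$, dominated convergence gives

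$$\mathbb E_{m,C}\,g(\mathbf v,\mathbf z_{\theta,t})=0$$

for every $(m,C)$ satisfying (18). Completeness implies that $g(\mathbf v,\mathbf z_{\theta,t})=0$ for almost every $\mathbf v$.

Finally, $\theta_3$ and $t$ are unrestricted, apart from a null set. Since $T\le2$, the affine map $(\theta_3,t)\mapsto\mathbf z_{\theta,t}$ is onto $\mathbb R^T$ for almost every $\mathbf v$. Another application of Fubini's theorem gives $g=0$ almost everywhere. ∎
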